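\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}

\title{Greedy Attains the Approximation Threshold $(1-e^{-p})/2$ for Active Diagnosis with Stuck Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a hidden state can be diagnosed with $k$ actions when all actions are observed through the same sensors, some of which have failed permanently. The reward, due to Yong, Gao and Ozay, is the prior mass of the states that no pattern of faults can reconcile with the readings. Suppose that each sensor is independently healthy with probability at least $p$ and is otherwise stuck at a known value. Although the reward need not be weakly adaptive submodular, we prove that the greedy policy earns a fraction $(1-1/k)(1-e^{-p})/2$ of the optimum, for every prior and any number of sensors. For $p<1$, no polynomial-time policy improves on the constant $(1-e^{-p})/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We then consider all distributions of inversion and stuck-at faults on binary sensors and determine which admit a constant-factor guarantee. Whenever an efficient policy has one, so does the greedy policy.
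\end{abstract}

\section{Introduction}
A controller that has to locate a failure in an electrical network can open and close switches and watch how the voltage sensors respond \cite{maillet}. The same sensors are read after every action. A broken sensor therefore corrupts the entire record, and repeating a measurement does not help. Moreover, the number of fault patterns grows exponentially with the number of sensors. In this paper, we ask whether a diagnosis policy must pay for the number of fault patterns, or only for the unreliability of a single sensor.

\emph{Literature Review.} With healthy sensors, the eliminated prior mass is adaptive submodular, and the greedy policy has ratio $1-1/e$ \cite{gk,maillet}. Yong, Gao and Ozay \cite{ygo} extended the problem to persistent faults and introduced weak adaptive submodularity to analyze it. For a uniform prior on a set $\mathcal Q$ of fault patterns, they state the ratio $1-e^{-1/|\mathcal Q|}$, which is below $2^{-m}$ for $m$ fault-prone sensors. Their approach is carried over to non-persistent noise in \cite{yo}, and Fujii and Sakaue \cite{fs} developed another relaxation, the adaptive submodularity ratio. Both relaxations impose an inequality at each individual history. Persistent noise has also been studied when the goal is to finish the identification at least cost \cite{gkr,bellala,jia}, with logarithmic guarantees on that cost. For the budgeted problem, we know of no earlier guarantee that stays bounded away from zero as $m$ grows.

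Our proofs use several existing ideas. Measuring progress by separated pairs of hypotheses comes from \cite{gkr}, and following a heavy path in an optimal tree is standard for decision trees (see, e.g., \cite{zn}). Our main reduction builds on Feige's partition gadget \cite{feige} and its extension to concave coverage \cite{dudycz,bff}. That extension gives the threshold $(1-e^{-p})/p$ for non-adaptive coverage in which each attempt succeeds with probability $p$. Obtaining hardness from actions that only reveal where the reward lies is an idea from \cite{gk}.

\emph{Contributions.} Our main result is the exact approximation threshold, $(1-e^{-p})/2$, for sensors that are either healthy or stuck at a known value. The greedy policy of \cite{ygo} attains it without modification, up to a factor $1-1/k$ (Theorem~\ref{thm:greedy}), and the matching hardness holds already for identical binary sensors (Theorem~\ref{thm:hard}). A new analysis is needed, because we show that the weak adaptive submodularity asserted in \cite{ygo} fails even for one sensor. We replace it by an inequality that holds after summing over histories.

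We then treat the full binary fault model of \cite{ygo}, with inversions and both stuck values, and characterize the fault distributions that admit a constant ratio (Theorem~\ref{thm:class}). Each fault type admits one on its own. A mixture of types admits one exactly when a sensor is as likely to be inverted as to be healthy.

\section{Motivation: A Sensor That Stays Silent}\label{sec:motivation}
Consider two equally likely states $x\in\{0,1\}$ and one sensor, which is healthy with probability $p\in(0,1)$ and otherwise stuck at $0$. A healthy sensor reads $x$ under a \emph{probe} $v$, and reads $1$ in both states under a \emph{check} $v'$.

If the probe reads $1$, state $0$ is ruled out. If it reads $0$, nothing is ruled out, because the sensor may be stuck. The check is worthless on its own. After a silent probe, however, it may show that the sensor works, and this rules out state $1$. The probe alone has expected reward $p/4$, and the two actions together have $p/2$.

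The expected gain of the check thus rises from zero to a positive value as the history grows. Weak adaptive submodularity requires such an increase to be at most a finite factor $\zeta$, so the example contradicts \cite[Proposition~2]{ygo}. The gap is in the proof of \cite[Lemma~2]{ygo}, where the mass of the compatible states is written as a sum over the next outcome. A state can be compatible with several outcomes under different faults, and is then counted more than once.

The example also suggests what remains true. When a healthy sensor distinguishes two states, at least one of them would eliminate the other. Checks can therefore do two things for a policy. They can supply the missing direction of elimination, which is worth a factor $2$, and they can steer probes toward working sensors, which is worth a factor $1/p$ in the rate of progress. We will see that these two effects determine the threshold.

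\section{Active Diagnosis with Stuck Sensors}
\subsection{Mathematical Preliminaries and Definitions}
Let $\mathcal X$ be a finite set of states with prior $\PP[x]>0$, and let $\mathcal V$ be a finite set of actions. Under action $v$ and state $x$, sensor $j\in[m]=\{1,\dots,m\}$ has a known \emph{nominal output} $\mu_j(v,x)$ in a finite alphabet. Its reading is the image of this output under a hidden map, called its \emph{mode}. The modes are drawn once, independently of each other and of the true state $X$. Each action returns the readings of all sensors.

A history $\psi$ is a sequence of actions with their readings. Let $L_\psi(x)$ be the probability, over the modes, that these actions give these readings in state $x$. The states in $S_\psi=\{x:L_\psi(x)>0\}$ are \emph{compatible} with $\psi$, and the others are \emph{eliminated}. The reward of \cite{ygo} is
\[
f(\psi)=1-\sum_{x\in S_\psi}\PP[x].
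\]
We write $\Delta(v|\psi)$ for the conditional expected increase of $f$ when $v$ is performed after $\psi$, and $f_{avg}(\pi)$ for the expected final reward of a policy $\pi$. Equivalently, $f_{avg}(\pi)$ is the probability that $\pi$ eliminates an independent sample $X'$ from the prior.

\begin{prob}[Budgeted Diagnosis \cite{ygo}]
Given $k\le|\mathcal V|$, maximize $f_{avg}(\pi)$ over policies that perform at most $k$ actions. We denote the maximum by $\OPT_k$.
\end{prob}

\begin{defn}[Stuck-At Model]\label{def:stuck}
In the stuck-at model with reliability $p\in(0,1]$, sensor $j$ is healthy with a known probability $p_j\ge p$, in which case it reads its nominal output. Otherwise it always reads a known symbol, which we call $0$.
\end{defn}

A \emph{polynomial-time policy} is a possibly randomized algorithm that computes the next action in polynomial time from the history, the budget, the table of nominal outputs and the priors. For complexity statements, all probabilities are rational.

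\subsection{The Adaptive Greedy Policy}
The policy $\pi^{greedy}_\ell$ performs $\ell$ actions. Each maximizes $\Delta(v|\psi)$ at the current history, with ties broken arbitrarily.

This does not require enumerating fault patterns. For $x,x'\in S_\psi$, let $e_v(x,x')$ be the probability, given $\psi$ and $X=x$, that performing $v$ eliminates $x'$. Then
\begin{equation}\label{eq:gain}
\PP[\psi]\Delta(v|\psi)=\sum_{x,x'\in S_\psi}\PP[x]\PP[x']L_\psi(x)\,e_v(x,x').
\end{equation}
Given $\psi$ and $x$, the modes are still independent, and compatibility is decided sensor by sensor. Hence $1-e_v(x,x')$ is a product of $m$ single-sensor probabilities. With a bounded number of modes per sensor, a greedy step takes $O(m|\mathcal V||\mathcal X|^2)$ arithmetic operations.

\subsection{Performance Guarantee and Its Optimality}
Let $f_t=f_{avg}(\pi_t^{greedy})$. The following inequality, proven in Appendix~\ref{app:greedy}, takes the place of weak adaptive submodularity.

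\begin{prop}[Diminishing Returns on Average]\label{prop:step}
In the stuck-at model, for all $k\ge2$ and $t\ge0$,
\[
f_{t+1}-f_t\ \ge\ \frac pk\Big(\frac{k-1}{2k}\OPT_k-f_t\Big).
\]
\end{prop}

\begin{thm}\label{thm:greedy}
In the stuck-at model with reliability $p$, for any prior, any number of sensors and all $k,\ell\ge1$,
\[
f_{avg}(\pi^{greedy}_\ell)\ \ge\ \Big(1-\frac1k\Big)\frac{1-e^{-p\ell/k}}{2}\,\OPT_k .
\]
\end{thm}

For $\ell=k$, the constant is best possible, as we prove in Appendix~\ref{app:hard}.

\begin{thm}\label{thm:hard}
Fix a rational $p\in(0,1)$ and $\rho>(1-e^{-p})/2$. Consider the stuck-at model with binary sensors and all $p_j=p$. It is NP-hard to approximate $\OPT_k$ within a factor $\rho$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy with $k$ actions earns $\rho\,\OPT_k$ on all instances with sufficiently large $k$.
\end{thm}

\begin{rem}
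As $p\to1$, the threshold tends to half of the fault-free value $1-1/e$. The reward requires certainty, so even a very unlikely fault has to be excluded before silence counts as evidence.
\end{rem}

\section{Binary Sensors with Several Fault Types}
\subsection{Problem Setup}
In \cite{ygo}, a binary sensor may be inverted (Type~1) or stuck at either value (Type~2). A \emph{fault law} $(h,\bar h,s_0,s_1)$, with $h>0$, lists the probabilities that a sensor is healthy, inverted, stuck at $0$ and stuck at $1$. We fix a law and let all sensors follow it independently.

\begin{defn}[Approximation Threshold]
The threshold $\rho^*$ of a fault law is the supremum of all $\rho$ such that some polynomial-time policy with $k$ actions earns at least $\rho\,\OPT_k$ on every instance with sufficiently large $k$.
\end{defn}

\subsection{Classification of Fault Laws}
\begin{thm}\label{thm:class}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
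\begin{enumerate}
\item[(i)] If $s_0=s_1=0$, then $\rho^*=1-1/e$.
\item[(ii)] If $\bar h=0$ and exactly one of $s_0,s_1$ is positive, then $\rho^*=(1-e^{-h})/2$.
\item[(iii)] If $\bar h=h$ and $s=\max\{s_0,s_1\}>0$, then
\[
\rho^*\ge\big(1-e^{-h/(h+s)}\big)/2,
\]
with equality when $s_0=s_1$.
\item[(iv)] For every other fault law, $\rho^*=0$.
\end{enumerate}
In (i)--(iii), the greedy policy attains the stated value up to a factor $1-O(1/k)$, without any complexity assumption.
\end{thm}

The guarantees are proven in Appendix~\ref{app:greedy}, the matching bounds in Appendix~\ref{app:hard}, and part (iv) in Appendix~\ref{app:zero}. What distinguishes (iv) is that the readings can make a state likely while eliminating almost nothing, and that extracting this evidence can require solving a covering problem.

\section{Examples}
\subsection{Uninformative priors on the faults}
Suppose that each of $m$ sensors is equally likely to be healthy or stuck at $1$. The ratio stated in \cite{ygo} is $1-\exp(-2^{-m})$, which is below $10^{-3}$ for ten sensors. Theorem~\ref{thm:greedy} gives at least $0.196\,(1-1/k)$ for every $m$. If all four modes are equally likely, the threshold is again $(1-e^{-1/2})/2$, by Theorem~\ref{thm:class}(iii).

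\subsection{The fault law of the aircraft experiments}
The experiments in \cite{ygo} use the law $(0.4,0.2,0,0.4)$, which falls under Theorem~\ref{thm:class}(iv). The good performance observed on those circuits therefore does not extend to a constant worst-case ratio for large systems, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Two nearby laws behave differently. The law $(0.6,0,0,0.4)$ has threshold $0.225\ldots$, and $(0.3,0.3,0,0.4)$ has threshold at least $0.174$.

\section{Conclusions and Future Directions}
For independent sensors with a known stuck value, the best efficient guarantee depends only on the reliability of one sensor. It equals $(1-e^{-p})/2$, and the greedy policy attains it as the budget grows. For binary sensors with a common fault law, the greedy policy has a constant ratio whenever any efficient policy does, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not determined the exact threshold in Theorem~\ref{thm:class}(iii) when $s_0\ne s_1$, nor whether the factor $1-1/k$ in Theorem~\ref{thm:greedy} can be removed. Our hard instances use arbitrary tables of outputs, so better guarantees may hold for particular families of circuits.

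\appendices

\section{Proofs of the Greedy Guarantees}\label{app:greedy}
\subsection{Two lemmas on weighted pairs}
Let $K$ and $H$ be symmetric non-negative functions on $S\times S$, where $S$ is finite. For $A,B\subseteq S$, write $K(A,B)=\sum_{x\in A,\,x'\in B}K(x,x')$, and likewise for $H$. A \emph{test} is a partition of $S$ into classes. A \emph{decision tree} has a test at each internal node and one child for each of its classes. The \emph{cut} of a test or tree is the total $K$-weight of the ordered pairs that it separates.

In general, a tree of depth $k$ can cut much more than $k$ times the best single test. The next lemma gives a condition that limits the excess.

\begin{lem}\label{lem:tree}
Suppose that all disjoint $A,B\subseteq S$ satisfy
\begin{equation}\label{eq:pair}
K(A,A)K(B,B)\le K(A,B)\,(K+H)(A,B).
\end{equation}
Let $C\ge H(S,S)/2$ and $k\ge2$. If a tree $\mathcal T$ has depth at most $k$ and each of its tests has cut at most $D$ on $S$, then
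\[
C+\cut(\mathcal T)\le\frac{k}{k-1}(C+kD).
\]
\end{lem}
\begin{proof}
Put $\eta=(C+kD)/(k-1)$. We must show that $\cut(\mathcal T)\le kD+\eta$. This is clear if $D=0$ or $K(S,S)\le kD+\eta$, so assume neither holds.

We first show that each test has a heavy class. Let its classes be $E_y$, and put $I_y=K(E_y,E_y)$ and $Z=\sum_yI_y$. Then
\[
Z\ge K(S,S)-D>(k-1)D+\eta .
\]
For $y\ne y'$, symmetry gives $K(E_y,E_{y'})\le D/2$ and $H(E_y,E_{y'})\le C$. By \eqref{eq:pair},
\begin{align*}
Z^2-\sum_yI_y^2=\sum_{y\ne y'}I_yI_{y'}&\le D(D/2+C)\\
&\le(k-1)D\eta\le Z\eta .
\end{align*}
Hence $\max_yI_y\ge Z-\eta>(k-1)D$. For each test, fix a class $R$ with $K(R,R)>(k-1)D$.

Follow these classes from the root of $\mathcal T$ to a leaf. Group the elements that leave this path according to the child through which they leave it. This gives disjoint sets $B$. Each is disjoint from the heavy class $R_B$ of the test at which it leaves, so $K(B,R_B)\le D/2$. By \eqref{eq:pair},
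\[
K(B,B)\le\frac{K(B,R_B)+H(B,R_B)}{2(k-1)}.
\]
The sets leaving at one node contribute at most $D/2$ to $\sum_BK(B,R_B)$. Since the sets $B$ are disjoint, we also have $\sum_BH(B,R_B)\le2C$. Therefore
\[
\sum_BK(B,B)\le\frac{kD/2+2C}{2(k-1)}\le\eta .
\]
A pair separated by $\mathcal T$ is either separated by one of the at most $k$ tests on the path, or lies within one set $B$. This gives $\cut(\mathcal T)\le kD+\eta$.
\end{proof}

\begin{lem}\label{lem:min}
For any $L:S\to[0,1]$, condition \eqref{eq:pair} holds for
\begin{align*}
K(x,x')&=\PP[x]\PP[x']\min\{L(x),L(x')\},\\
H(x,x')&=\PP[x]\PP[x']\,|L(x)-L(x')|.
\end{align*}
\end{lem}
\begin{proof}
For $\lambda\in[0,1]$, let $a$ and $b$ be the prior masses of $A\cap\{L>\lambda\}$ and $B\cap\{L>\lambda\}$. Let $c$ be the product mass of the pairs in $A\times B$ with at least one member in $\{L>\lambda\}$. The integrals over $\lambda$ of $a^2$, $b^2$, $ab$ and $c$ are $K(A,A)$, $K(B,B)$, $K(A,B)$ and $(K+H)(A,B)$, respectively.

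Let primes denote values at some $\lambda'<\lambda$. Then $a'\ge a$, $b'\ge b$, $c'\ge a'b'$ and $c\ge ab'+a'b-ab$. It follows that
\[
a'b'c+abc'\ge a'b'(ab'+a'b)\ge a^2b'^2+a'^2b^2 .
\]
Integrating over $0\le\lambda'<\lambda\le1$ gives \eqref{eq:pair}.
\end{proof}

\subsection{The stuck-at model}
\begin{proof}[Proof of Proposition~\ref{prop:step}]
Fix the tie-breaking rule and a deterministic optimal policy $\pi^*$. Run the greedy policy and $\pi^*$ separately on the same state and modes. Let $\psi$ be a greedy history of length $t$ with positive probability. Write $L=L_\psi$ and $S=S_\psi$, take $K$ and $H$ from Lemma~\ref{lem:min}, and put
\[
C_\psi=\sum_{x,x'\in\mathcal X}\PP[x]\PP[x']\,(L(x)-L(x'))_+\ \ge\ \tfrac12H(S,S).
\]

\emph{Step 1: the conditional model.} Let $J$ be the set of sensors with a nonzero reading in $\psi$. For $x\in S$, let $T(x)$ be the set of sensors outside $J$ whose nominal output in state $x$ is nonzero for some action in $\psi$. State $x$ produces $\psi$ exactly when the sensors in $J$ are healthy and those in $T(x)$ are stuck. Define
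\[
\nu_j(v,x)=\begin{cases}0,&j\in T(x),\\ \mu_j(v,x),&j\notin T(x).\end{cases}
\]
Let $M$ be a random set that contains each $j\notin J$ independently with probability $1-p_j$. Given $\psi$ and $X=x$, the set of stuck sensors is distributed as $M\cup T(x)$. The readings under $v$ are then obtained from $\nu(v,x)$ by setting the coordinates in $M$ to $0$. Note that the law of $M$ does not depend on $x$.

We regard each action $v$ as the test that partitions $S$ by the value of $\nu(v,\cdot)$, and put $D_\psi=\max_v\cut(v)$.

\emph{Step 2: the greedy gain.} Suppose that $\nu_j(v,x)\ne\nu_j(v,x')$. One of these values is nonzero, say $\nu_j(v,x)=y\ne0$. Given $\psi$ and $X=x$, sensor $j$ reads $y$ with probability at least $p$. For $x'$ to explain this reading together with $\psi$, the sensor would have to be healthy, with $j\notin T(x')$ and $\mu_j(v,x')=y$. That would give $\nu_j(v,x')=y$. So $x'$ is eliminated, and
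\[
e_v(x,x')+e_v(x',x)\ge p
\]
for every pair separated by $v$. By \eqref{eq:gain}, we obtain $\PP[\psi]\Delta(v|\psi)\ge\frac p2\cut(v)$. Maximizing over $v$ and summing over $\psi$,
\begin{equation}\label{eq:D}
\sum_\psi D_\psi\le\frac2p(f_{t+1}-f_t).
\end{equation}

\emph{Step 3: the optimal policy.} For a fixed $M$, let $\mathcal T_M$ be the tree that simulates $\pi^*$ by observing $\nu(v,\cdot)$ and passing it to $\pi^*$ with the coordinates in $M$ set to $0$. Suppose that $x,x'\in S$ reach the same leaf. Then $\pi^*$ sees the same history in state $x$ with stuck set $M\cup T(x)$ as in state $x'$ with stuck set $M\cup T(x')$. The latter stuck set has positive probability, so $\pi^*$ does not eliminate $x'$.

Now use $L(x)=(L(x)-L(x'))_++\min\{L(x),L(x')\}$. The probability that the greedy history is $\psi$ and that $\pi^*$ eliminates $X'$ is at most $C_\psi+\EE_M[\cut(\mathcal T_M)]$. By Lemmas~\ref{lem:tree} and~\ref{lem:min},
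\begin{equation}\label{eq:opt}
\OPT_k\le\frac{k}{k-1}\sum_\psi(C_\psi+kD_\psi).
\end{equation}

\emph{Step 4: summing over histories.} For fixed $x$ and $x'$, the sum $\sum_\psi(L_\psi(x)-L_\psi(x'))_+$ is the total variation distance between the laws of the greedy history in these two states. It is at most the probability that the two histories differ when both are generated with the same modes.

At the first step where they differ, the action is the same, and some healthy sensor has different nominal outputs in the two states. One of these outputs is nonzero, and the history containing it eliminates the other state. The distance is therefore at most the probability that $x'$ is eliminated given $X=x$, plus the probability that $x$ is eliminated given $X=x'$. Averaging over $x$ and $x'$,
\begin{equation}\label{eq:C}
\sum_\psi C_\psi\le2f_t .
\end{equation}
Substituting \eqref{eq:D} and \eqref{eq:C} into \eqref{eq:opt} proves the proposition.
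\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The case $k=1$ is trivial. Otherwise, put $F=\frac{k-1}{2k}\OPT_k$. Proposition~\ref{prop:step} says that $F-f_{t+1}\le(1-p/k)(F-f_t)$. Since $f_0=0$, we get $F-f_\ell\le e^{-p\ell/k}F$.
\end{proof}

\subsection{The guarantees in Theorem~\ref{thm:class}}
Part (ii) follows from Theorem~\ref{thm:greedy}. Let $k\ge2$.

For part (i), let $\psi$ be a greedy history of length $t\ge1$. For each $x\in S=S_\psi$, the first reading determines all modes, and hence the readings under every action. Each action is thus a test on $S$, which eliminates exactly the states that it separates from $X$. Take $H=0$ and
\[
K(x,x')=\tfrac12\PP[x]\PP[x']\,(L_\psi(x)+L_\psi(x')).
\]
By \eqref{eq:gain}, $\PP[\psi]\Delta(v|\psi)=\cut(v)$. With $a(A)=\sum_{x\in A}\PP[x]L_\psi(x)$, condition \eqref{eq:pair} reads
\[
a(A)\PP[A]\,a(B)\PP[B]\le\tfrac14\big(a(A)\PP[B]+a(B)\PP[A]\big)^2,
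\]
which is the AM--GM inequality. An optimal policy acts on $S$ as a decision tree, and eliminates a state of $S$ only if the tree separates it from $X$. States outside $S$ contribute at most $f_t$ in total over all $\psi$. Lemma~\ref{lem:tree} with $C=0$ now gives $\frac{k-1}{k}\OPT_k\le f_t+k(f_{t+1}-f_t)$. Iterating from $t=1$,
\[
f_k\ge(1-1/k)\big(1-e^{-(k-1)/k}\big)\OPT_k .
\]

For part (iii), let $v_1$ be the first action and $y$ its vector of readings. As $\bar h=h$, we have $\PP[y_j=b\,|\,x]=h+s_b$, so $y$ is independent of $X$. Given $y$ and $X$, the sensors are independently unstuck, sensor $j$ with probability $h/(h+s_{y_j})\ge h/(h+s)$. Add $y_j$ modulo $2$ to each later reading of sensor $j$. The result is $0$ if the sensor is stuck, and $\mu_j(v,x)\oplus\mu_j(v_1,x)$ otherwise.

Given $y$, the remaining problem is therefore an instance of Definition~\ref{def:stuck} with reliability $p=h/(h+s)$. An optimal policy for the original problem can still be run on it, so its optimum with $k$ actions is at least $\OPT_k$ on average over $y$. Theorem~\ref{thm:greedy} with $\ell=k-1$ gives
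\[
f_k\ge\tfrac12(1-1/k)\big(1-e^{-p(k-1)/k}\big)\OPT_k. \tag*{\qedsymbol}
\]

\section{Proofs of the Matching Hardness Bounds}\label{app:hard}
We prove Theorem~\ref{thm:hard} together with the upper bounds in Theorem~\ref{thm:class}(i), (ii) and, for $s_0=s_1$, (iii). In case (ii), we may assume that the stuck value is $0$. Let $p=h+\bar h$. In case (iii) we have $h+s=1/2$, so $p=h/(h+s)$. All three cases share the following property.
\begin{enumerate}
\item[(S)] If the nominal output of a sensor has always been $0$, then given its readings, it is stuck with probability $1-p$.
\end{enumerate}

\subsection{A labeling problem}
Consider a bipartite graph on $U\cup W$ in which every $u\in U$ has degree $d$ and every $w\in W$ has $r$ distinct neighbors $u_{w,1},\dots,u_{w,r}$, indexed cyclically. Each edge carries a map $\phi_{uw}:\Sigma\to\Gamma$. A set $\mathcal L\subseteq U\times\Sigma$ \emph{matches} $w$ if it contains pairs $(u,\sigma)$ and $(u',\sigma')$, for distinct neighbors $u,u'$ of $w$, with $\phi_{uw}(\sigma)=\phi_{u'w}(\sigma')$. The next lemma is standard (cf.\ \cite{feige,bff}). We include a proof because we need $d$ to be bounded.

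\begin{lem}\label{lem:lc}
Fix $r\ge2$ and $\epsilon>0$. For instances with $d$, $|\Sigma|$ and $|\Gamma|$ bounded in terms of $r$ and $\epsilon$, it is NP-hard to distinguish the following cases.

\emph{Yes:} there is a labeling $\sigma^*:U\to\Sigma$ such that, at each $w$, all $r$ values $\phi_{uw}(\sigma^*(u))$ coincide.

\emph{No:} every $\mathcal L$ with $|\mathcal L|\le(r+1)|U|$ matches at most $\epsilon|W|$ vertices.
\end{lem}
\begin{proof}
We start from the following consequence of \cite{almss,raz}, in the regular form used in \cite{feige}. Fix $\delta>0$, and consider biregular bipartite graphs with maps $\phi_{uw}$, whose degrees and label sets are bounded in terms of $\delta$. A labeling of both sides satisfies an edge $uw$ if $\phi_{uw}$ sends the label of $u$ to that of $w$. It is NP-hard to tell whether some labeling satisfies all edges or none satisfies more than a fraction $\delta$.

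Replace each left vertex by $r$ copies, which preserves both cases. Then replace each right vertex by one copy for each ordered $r$-tuple of distinct neighbors, adjacent to that tuple. Degrees remain regular and bounded, and the Yes case is immediate.

In the other case, fix a labeling of $U$ and positions $i\ne j$. The projections from $u_{w,i}$ and $u_{w,j}$ agree for at most a fraction $\delta$ of all $w$. Indeed, labeling each original right vertex by its most frequent projection satisfies at least that fraction of the edges.

Now let $|\mathcal L|\le(r+1)|U|$ and $b\ge1$. At most a fraction $r(r+1)/b$ of $W$ has a neighbor with more than $b$ labels in $\mathcal L$. Give each $u$ a uniformly random one of its labels in $\mathcal L$, or any label if it has none. Every other matched $w$ then has an agreeing pair with probability at least $b^{-2}$. The matched fraction is therefore at most $r(r+1)/b+b^2r^2\delta$. Choose $b$, and then $\delta$, to make this at most $\epsilon$.
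\end{proof}

\subsection{The reduction}
Take an instance from Lemma~\ref{lem:lc} with $\epsilon<1$, and choose a constant $R$ with $(1-p^d)^R\le\epsilon$.

There is a state $o$ with prior $1-\epsilon$. The remaining mass is shared equally by the \emph{rare} states $(g,w,z)$, where $g\in[r]$, $w\in W$ and $z:\Gamma\to[r]$. The actions are the \emph{checks} $(u,\sigma)\in U\times\Sigma$ and the \emph{probes} $(g,u,\sigma,c)\in[r]\times U\times\Sigma\times[R]$. The budget is $k=(r+1)|U|$.

For each probe $a=(g,u,\sigma,c)$ and each neighbor $w$ of $u$, there is a sensor $(a,w)$. Write $u=u_{w,i}$ and $\tau=\phi_{uw}(\sigma)$. The nominal output of this sensor is $1$ in exactly two situations:
\begin{itemize}
\item the action is a check $(u',\sigma')$ with $u'=u_{w,i+1}$ and $\phi_{u'w}(\sigma')=\tau$, and the state is arbitrary;
\item the action is $a$ and the state is $(g,w,z)$ with $z(\tau)=i$, in which case we say that $a$ \emph{covers} this state.
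\end{itemize}
The instance has polynomial size.

Let $x$ be a uniformly random rare state. For a given policy, let $\alpha$ be the probability that $x$ is eliminated when $X=o$, and let $\beta$ be the probability that $o$ is eliminated when $X=x$. Then
\begin{equation}\label{eq:ab}
0\le f_{avg}-\epsilon(1-\epsilon)(\alpha+\beta)\le\epsilon^2 .
\end{equation}

\emph{Yes case.} First perform the $|U|$ checks $(u,\sigma^*(u))$. During these checks, each sensor of each probe $(g,u,\sigma^*(u),c)$ has both nominal outputs, at times that do not depend on the state. This identifies its mode. Next, for each of the $r|U|$ pairs $(g,u)$, perform a probe $(g,u,\sigma^*(u),c)$ none of whose $d$ sensors is stuck, if there is one. For each pair, there is one with probability at least $1-\epsilon$.

Consider a rare state $(g,w,z)$, and let $\tau$ be the common projection at $w$. The probe chosen for $(g,u_{w,z(\tau)})$ covers this state. It distinguishes the state from $o$ through an unstuck sensor of known mode, so each of the two eliminates the other. Thus $\alpha,\beta\ge1-\epsilon$, and
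\begin{equation}\label{eq:yes}
\OPT_k\ge2\epsilon(1-\epsilon)^2 .
\end{equation}

\emph{No case.} Fix a deterministic policy, run it in state $o$, and condition on its history $\psi$. Let $\mathcal L$ consist of the pairs $(u,\sigma)$ that occur in the performed checks and probes. It matches at most a fraction $\epsilon$ of $W$.

Let $x=(g,w,z)$ with $w$ unmatched, and let $n(x)$ be the number of distinct performed probes that cover $x$. On the performed actions, the nominal outputs of $x$ and $o$ differ only at the $n(x)$ corresponding sensors $(a,w)$. No performed check has set such a sensor to $1$, since that check and $a$ would match $w$. The event $\psi$ imposes a separate condition on each mode. By (S), these sensors are therefore independently stuck with conditional probability $1-p$.

If all of them are stuck, the same modes produce $\psi$ in state $x$ as well, and $o$ is not eliminated in that run. If $p<1$, this event has positive probability, so $x$ is compatible with $\psi$. Hence $\alpha\le\epsilon$ for $p<1$.

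We next average the probability $(1-p)^{n(x)}$ of this event over $z$, with $0^0=1$. Among the distinct performed probes with first index $g$ at neighbors of $w$, let $n_\tau$ have projection $\tau$, and put $n_{g,w}=\sum_\tau n_\tau$. Since $w$ is unmatched, those with projection $\tau$ all belong to one neighbor $u_{w,i_\tau}$. By independence of the values $z(\tau)$ and Jensen's inequality,
\begin{align*}
\EE_z(1-p)^{n(x)}&=\prod_\tau\EE_z\big[(1-p\,\mathbf 1\{z(\tau)=i_\tau\})^{n_\tau}\big]\\
&\ge(1-p/r)^{n_{g,w}}.
\end{align*}
There are $r|W|=d|U|$ pairs $(g,w)$, and each probe is counted by $d$ of them. The average of $n_{g,w}$ over all pairs is thus at most $k/|U|=r+1$. Using Jensen's inequality again and averaging over $\psi$,
\[
\beta\le\epsilon+b_r,\qquad b_r=1-(1-p/r)^{r+1}.
\]
For $p=1$, the same computation gives $\alpha\le\epsilon+b_r$, because $x$ is compatible with $\psi$ whenever $n(x)=0$. By \eqref{eq:ab},
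\begin{equation}\label{eq:no}
\OPT_k\le\begin{cases}\epsilon(b_r+3\epsilon),&p<1,\\ \epsilon(2b_r+3\epsilon),&p=1.\end{cases}
\end{equation}

\emph{Conclusion.} As $r\to\infty$ and $\epsilon\to0$, the ratio of \eqref{eq:no} to \eqref{eq:yes} tends to $(1-e^{-p})/2$ for $p<1$, and to $1-1/e$ for $p=1$. This proves the NP-hardness claim.

Suppose that a polynomial-time policy had a larger ratio for all large budgets. For suitable fixed $r$ and $\epsilon$, its expected rewards in the two cases would be separated by a positive constant. We can simulate the policy and evaluate $f$ in polynomial time, so sampling would distinguish the cases with bounded error. Instances with bounded $|U|$ can be solved directly. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:class}(iv)}\label{app:zero}
The remaining laws have $\bar h\ne h$ and satisfy one of
\[
\text{(a) }\bar h>0,\ s_0+s_1>0;\qquad\text{(b) }\bar h=0,\ s_0s_1>0.
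\]
In both cases, a constant nominal output can explain either constant reading.

\subsection{Markers}
A \emph{marker} is a sensor whose nominal output in a given state depends only on whether the action belongs to a specified set of \emph{triggers}. It thus has a pair of nominal outputs and a pair of readings, each listed as (idle, triggered). One state, its \emph{owner}, has a special nominal pair, and all other states have an \emph{ordinary} pair. Let $\lambda_1$ and $\lambda_0$ be the corresponding laws of the pair of readings.

\begin{lem}\label{lem:marker}
The nominal pairs can be chosen so that the support of $\lambda_1$ lies in that of $\lambda_0$ and the following holds for some $\gamma<1$. The ratio $\lambda_1/\lambda_0$ attains its maximum $\Lambda$ at a single pair $\omega$. Its other values, and all likelihood ratios of the idle reading alone, are at most $\gamma\Lambda$.
\end{lem}
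\begin{proof}
In case (a), take the ordinary pair $(b,1-b)$ and the owner pair $(1-b,b)$. The ratio is $h/\bar h$ and $\bar h/h$ on the two non-constant pairs of readings, and $1$ on the possible constant pairs. Choose $b$ so that the first entry of $\omega$ is a possible stuck value.

In case (b), take the ordinary pair $(0,1)$ and the owner pair $(0,0)$. The ratios at $(0,0)$, $(1,1)$ and $(0,1)$ are $1+h/s_0$, $1$ and $0$.

In both cases, another pair in the support of $\lambda_0$ has the same first entry as $\omega$. The likelihood ratio of an idle reading is a $\lambda_0$-weighted average of the ratios of the pairs extending it, so it is less than $\Lambda$.
\end{proof}

\subsection{The reduction}
We use the following consequence of the hardness of vertex cover in bounded-degree graphs \cite{py,almss}. For some constant $\theta>0$, given a graph with $n$ edges and an integer $k_0\le n$, it is NP-hard to tell whether there is a vertex cover of size $k_0$ (Yes) or every vertex cover is larger than $k_0+4\theta n$ (No).

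Put $k_1=\lceil\theta n\rceil$ and $k=1+k_0+k_1$, so that $k\le(2+1/\theta)k_1$. For large $n$, in the No case, any $k$ vertices cover at most $(1-\theta)n$ edges.

Fix $\epsilon\in(0,1)$ and an integer $r$ with $(2+1/\theta)\gamma^r\le\epsilon$. Let $d>r$ be a constant to be chosen later, and put
\[
\xi=\lambda_0(\omega),\quad \chi=(\Lambda\xi)^d,\quad N=\lceil k_1/(2\xi^d)\rceil .
\]
The states are the pairs $(g,x)\in[k^2]\times[N]$, with the uniform prior. We call $g$ the \emph{block} of the state. For each $x\in[N]$ and $i\in[d]$, draw an independent uniformly random edge $e(x,i)$.

The actions are a null action, an action $(g,u)$ for each block $g$ and vertex $u$, and a \emph{guess} for each state. There are three kinds of sensors.
\begin{itemize}
\item State $(g,x)$ owns $d$ markers. The $i$-th is triggered by the actions $(g,u)$ with $u\in e(x,i)$.
\item Each state has a \emph{confirmation} sensor, whose nominal output is $1$ exactly when that state is the true state and the action is its guess.
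\item The \emph{label} sensors have nominal outputs that do not depend on the action. They repeat each binary digit of $g$ a total of $O(\log k)$ times.
\end{itemize}
A label sensor reads $1$ with probability $h+s_1$ or $\bar h+s_1$, according to its digit. These probabilities differ, so with enough repetitions, one action identifies $g$ with probability at least $1/2$.

\emph{Yes case.} Perform the null action and estimate $g$. Then perform $(g,u)$ for all $u$ in a vertex cover, which reveals both readings of every marker in block $g$. Finally, guess up to $k_1$ states of this block all of whose markers show $\omega$.

The true state shows this pattern with probability $\chi$. The expected number of other states in its block that show it is $(N-1)\xi^d\le k_1/2$, so there are fewer than $k_1$ with probability at least $1/2$. If the true state is guessed and its confirmation sensor is healthy, the reading of that sensor changes, which eliminates every other state. These events and the estimate of $g$ depend on disjoint sets of sensors. Hence $\OPT_k\ge h\chi/8$ for every choice of the edges $e(x,i)$.

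\emph{No case.} Suppose first that the true state is not guessed. We claim that every state $(g',x')$ whose block is named by no performed action remains compatible. The label sensors and the markers of block $g'$ have had constant nominal outputs, both in this state and in the true state. For all other markers, $(g',x')$ has the ordinary pair, which explains any possible readings by Lemma~\ref{lem:marker}. The confirmation sensors have had nominal output $0$ in both states. This proves the claim. Since at most $k$ of the $k^2$ blocks are named,
\begin{equation}\label{eq:guess}
f_{avg}\le1/k+\PP[\text{the true state is guessed}].
\end{equation}

To bound the last probability, fix a deterministic policy. Condition on the true block $g$ and on the modes of all sensors other than the markers of that block. We may set all nominal outputs of confirmation sensors to $0$, because this changes nothing before a correct guess. The run is then a function of the pairs of readings $Y_{x,i}$ of the markers in block $g$. Let $\PP_0$ be the law under which these pairs are independent with distribution $\lambda_0$. In state $(g,x)$, the $d$ pairs $Y_{x,i}$ have distribution $\lambda_1$ instead.

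Let $F$ be the set of edges covered by the vertices used in block $g$, so $|F|\le(1-\theta)n$. Record all idle readings of these markers, and the triggered readings of those whose edges lie in $F$. The record determines the run, and each value of the record imposes a separate condition on each $Y_{x,i}$.

Call $x$ \emph{promising for $F$} if at least $d-r$ indices $i$ satisfy both $e(x,i)\in F$ and $Y_{x,i}=\omega$. By Lemma~\ref{lem:marker}, the likelihood ratio of the record in state $(g,x)$, relative to $\PP_0$, is at most $\Lambda^d$. It is at most $\gamma^r\Lambda^d$ if $x$ is not promising for $F$. Let $M$ be the largest number of promising indices for any set of at most $(1-\theta)n$ edges. At most $k$ states are guessed, so a change of measure gives
\begin{equation}\label{eq:lr}
\begin{split}
&\PP[\text{the true state is guessed}]\\
&\qquad\le\frac{\Lambda^d}{N}\big(\EE_0\min\{M,k\}+k\gamma^r\big).
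\end{split}
\end{equation}
The right-hand side does not depend on the policy.

Now fix a set $F$ of at most $(1-\theta)n$ edges, and let both the edges $e(x,i)$ and $Y\sim\PP_0$ be random. The indices $x$ are independently promising for $F$. Since $N\le k_1/\xi^d$, the expected number of promising indices is at most $\eta k_1$, where
\[
\eta=\binom dr(1-\theta)^{d-r}\xi^{-r}.
\]
As $d\to\infty$, we have $\eta\to0$. Choose $d$ so that $(e\eta/\epsilon)^{\epsilon\theta}\le1/4$. By the Chernoff bound, the probability of at least $\epsilon k_1$ promising indices is at most $(e\eta/\epsilon)^{\epsilon k_1}\le4^{-n}$. A union bound over the at most $2^n$ sets $F$ gives $\EE\min\{M,k\}\le\epsilon k_1+k2^{-n}$.

Finally, $k\gamma^r\le\epsilon k_1$ and $\Lambda^d/N\le2\chi/k_1$. By \eqref{eq:guess} and \eqref{eq:lr}, the expectation of $\OPT_k$ over the edges $e(x,i)$ is at most $4\epsilon\chi+o(1)$ as $n\to\infty$. For large $n$, Markov's inequality gives $\OPT_k\le20\epsilon\chi$ with probability at least $3/4$.

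\emph{Conclusion.} Suppose that a polynomial-time policy has ratio $\rho>0$ for all large budgets, and take $\epsilon<\rho h/160$. Its expected reward is at least $\rho h\chi/8$ in the Yes case. In the No case, it is at most the smaller constant $20\epsilon\chi$ with probability at least $3/4$. The instance has polynomial size, so simulating the policy distinguishes the cases with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill\qedsymbol

\end{document}
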